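# DEGENERATE NONLINEAR PROGRAMMING UNDER SECOND-ORDER SUFFICIENCY: UNIFORM LOCAL QUADRATIC CONVERGENCE WITH FEW EXCEPTIONAL STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear programs with $n$ variables, $m$ inequality constraints, and locally Lipschitz second derivatives, near a primal-dual solution satisfying the second-order sufficient condition. Neither a constraint qualification nor strict complementarity is assumed. Quadratically convergent methods are known in this setting, but their guarantees deteriorate without bound when constraints are nearly dependent or nearly active. We give an algorithm whose radius of convergence and rate constants depend only, and polynomially, on a number $\kappa$ that bounds the derivatives, the multiplier, and the reciprocal of the margin in the second-order condition. Its one parameter is set from $\kappa$. Every step has order $3/2$, and all but at most $25m$ steps are quadratic. We also consider all deterministic methods that evaluate the data and two derivatives at one point per step and have order $3/2$ at every step, with constants depending only on $\kappa$, $n$, and $m$. For $n\ge3$ and $m\ge2$, the least possible worst-case number of nonquadratic steps is of order $n\log(1+m/n)$. The method that attains this order for $m>n$ is enumerative.

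**Key words.** nonlinear programming, degeneracy, quadratic convergence, evaluation complexity

**AMS subject classifications.** 90C30, 90C55, 90C60, 65K05

## 1. Introduction.

We are concerned with local methods for the problem

$$\min_z\ \phi(z)\qquad\text{subject to } g(z)\le0, \tag{1.1}$$

in which $\phi:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are of class $C^2$ and $m\ge1$. Write $\mathcal L(z,\lambda)=\phi(z)+\lambda^Tg(z)$. A Karush–Kuhn–Tucker (KKT) pair $(z^*,\lambda^*)$ is a solution of

$$\nabla_z\mathcal L(z^*,\lambda^*)=0,\qquad g(z^*)\le0,\qquad\lambda^*\ge0,\qquad g(z^*)^T\lambda^*=0, \tag{1.2}$$

and its active set is $\mathcal A^*=\{i\mid g_i(z^*)=0\}$.

Wright [20, Theorem 5.5] proved that his Framework INEQ converges quadratically when started near a KKT pair at which the second derivatives are locally Lipschitz and the second-order sufficient condition holds. No constraint qualification or strict complementarity is needed. He also proved R-order $1+\sigma$, for a parameter $\sigma<1$, when the framework is driven by a convergent outer method with bounded multipliers [20, Theorem 5.4].

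These results treat one problem at a time, and they give little information about problems that are *almost* degenerate. Take $0<\epsilon\le1$ and consider

$$\min\ z^2/2\ \text{ subject to } z-\epsilon\le0,\qquad\qquad\min\ z^2/2\ \text{ subject to }\epsilon z\le0. \tag{1.3}$$

In the first problem, the identification rule of [20] marks the inactive constraint as active whenever $z\ge\epsilon$. The neighborhood in [20, Theorem 5.5] therefore shrinks to a point as $\epsilon\to0$. In the second, the point $(z,\lambda)=(-\epsilon t,t)$ is at distance at least $t$ from the solution, while the residual used in [20] equals $\epsilon^2t$. The error-bound constant is thus at least $\epsilon^{-2}$.

We show that such quantities can be removed from the theory, under the assumptions of [20, Theorem 5.5], and we determine the price. Our bounds involve a *modulus* $\kappa$ (Definition 2.1), which can be taken equal to $2$ for all the problems (1.3). Let $e_k=\|z^k-z^*\|$.

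* Algorithm UQ, with its parameter set from $\kappa$, converges from a primal-dual neighborhood whose radius is an inverse polynomial in $\kappa$. With $C$ polynomial in $\kappa$, it satisfies $e_{k+1}\le Ce_k^{3/2}$ for all $k$, and $e_{k+1}\le Ce_k^2$ for all but at most $25m$ values of $k$ (Theorem 5.1).
* A framework that does not know $\kappa$ reaches a KKT point finitely or R-quadratically, provided that one accumulation point of its outer iterates satisfies the same assumptions (Theorem 5.2).
* For $m\ge n$, an enumerative method reduces $25m$ to a multiple of $n\log(1+m/n)$, with a quadratic rate constant that also depends on $n$ and $m$ (Theorem 6.1). For $n\ge3$ and $m\ge2$, no deterministic method using the same information has such guarantees with fewer exceptional steps, up to a constant factor (Theorem 6.3 and Corollary 6.4).

An iteration of Algorithm UQ evaluates the data and two derivatives at a single point. A nonexceptional iteration also needs two convex subproblems, one singular value decomposition, and three linear systems. An exceptional iteration may solve many more convex subproblems, but makes no further evaluations.

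Section 2 fixes assumptions and notation. Section 3 gives estimates of the distance to $z^*$ that do not involve an error-bound constant. Section 4 analyzes an equality constrained step, and section 5 assembles the algorithm. Section 6 determines the optimal number of exceptional steps, and section 7 discusses limitations.

### 1.1. Previous work.

Stabilized SQP was introduced by Wright [19] and analyzed without constraint qualifications by Hager [9]. Izmailov and Solodov [12], Wright [20], and Fernández and Solodov [7] obtained rapid convergence under second-order sufficiency alone. Wu, Wang, and Hu [21] recently obtained Q-quadratic convergence of the primal iterates under this condition, and Hang and Sarabi [10] treat composite problems. Weaker conditions suffice in [13] (a noncritical multiplier, for equality constraints) and in [5] (error-bound conditions); we do not cover those cases. The estimates in these works rest on error bounds, stability properties, or rank identification, whose constants are unbounded over problems of fixed modulus. By Corollary 6.4, some dependence of this kind is unavoidable if every step is to be quadratic.

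The exponent $3/2$ for second-order models under quadratic growth is known. It appears in Anitescu [1], under the Mangasarian–Fromovitz condition, and in Gebken and Ulbrich [8, Lemma 3.2]. Both use nonconvex subproblems. Our main contribution is the uniform *quadratic* estimate, together with matching bounds on the number of steps at which it fails.

Several ingredients are borrowed. The map $T$ of section 3 is a prox-linear step [14], and the use of its length as an error measure follows Drusvyatskiy and Lewis [4]. The active-set threshold is that of [6, 20]. Thresholding singular values follows [12], and the division into an outer strategy and a monitored local phase follows [20]. Counting changes of scale is in the spirit of Vavasis and Ye [18]. Section 6 uses rank conditions as additional equations, as in deflation [15], together with the weighted majority argument of Littlestone and Warmuth [16] and a resisting oracle [17]. For doubly logarithmic lower bounds without constraints, see [2].

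## 2. Assumptions, notation, and basic results.

### 2.1. The modulus of a solution.

Norms are Euclidean norms or the operator norms that they induce. Put $F=(\phi,g)$, let $\nabla g$ be the $n\times m$ matrix of constraint gradients, and define

$$H^*=\nabla^2_{zz}\mathcal L(z^*,\lambda^*),\qquad\gamma(w)=\max\big\{\nabla\phi(z^*)^Tw,\ \|(\nabla g_{\mathcal A^*}(z^*)^Tw)_+\|\big\}.$$

The zero set of $\gamma$ is the critical cone. The second-order sufficient condition [20, (2.4)] is therefore equivalent to

$$w^TH^*w>0\quad\text{for all } w\ne0\text{ with }\gamma(w)=0. \tag{2.1}$$

We quantify it with an enlarged critical cone, a standard device [3].

DEFINITION 2.1. *A KKT pair $(z^*,\lambda^*)$ has modulus $\kappa\ge2$ if*

(a) $\|\lambda^*\|\le\kappa$;

(b) *on the ball $\|z-z^*\|\le1/\kappa$, we have $\|F'\|\le\kappa$ and $\|F''\|\le\kappa$, and $F''$ is $\kappa$-Lipschitz;*

(c) *$w^TH^*w\ge\|w\|^2/\kappa$ whenever $\gamma(w)\le\|w\|/\kappa$.*

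LEMMA 2.2. *A KKT pair has some finite modulus if and only if $F''$ is Lipschitz near $z^*$ and* (2.1) *holds.*

*Proof.* Necessity is clear. For sufficiency, (a) and (b) hold for all large $\kappa$. If (c) failed for arbitrarily large $\kappa$, a limit of violating unit vectors would satisfy $\gamma(w)=0$ and $w^TH^*w\le0$, contrary to (2.1). ∎

The definition places no lower bound on slacks, on positive multipliers, or on singular values of the Jacobian. The constraints enter (c) only to the extent that they are needed to exclude directions of small or negative curvature.

ASSUMPTION 1. *The KKT pair $(z^*,\lambda^*)$ has modulus $\kappa$. The parameter $\delta$ and the initial multiplier $\lambda^0\ge0$ satisfy*

$$0<\delta\le\frac1{16\kappa^4},\qquad\|\lambda^0-\lambda^*\|\le\delta/2.$$

### 2.2. Notation.

We use the set and the residual

$$\Lambda=\{\nu\ge0\mid\|\nu-\lambda^0\|\le\delta\},\qquad\eta(z,\lambda)=\|\nabla_z\mathcal L(z,\lambda)\|+\|g(z)_+\|+|\lambda^Tg(z)|.$$

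The current iterate is denoted by $x$, and $e=\|x-z^*\|$. Let $q(\cdot)$ and $\ell(\cdot,\nu)$ be the second-order Taylor polynomials at $x$ of $g$ and $\mathcal L(\cdot,\nu)$. The gradient $\nabla\ell$ is taken in the first argument, and $H(\nu)=\nabla^2_{zz}\mathcal L(x,\nu)$.

Suppose that Assumption 1 holds, $e\le\delta^2$, and $\|\nu-\lambda^*\|\le2\delta$. Then $\|(1,\nu)\|\le2\kappa$, and Definition 2.1(b) and Taylor's theorem give

$$\|H(\nu)\|\le2\kappa^2,\qquad\|H^*\|\le2\kappa^2,\qquad\|H(\nu)-H^*\|\le3\kappa\delta\le\frac1{8\kappa}, \tag{2.2}$$

$$\|\nabla\ell(z^*,\nu)-\nabla_z\mathcal L(z^*,\nu)\|\le\kappa^2e^2,\qquad\|q(z^*)-g(z^*)\|\le\kappa e^3/6. \tag{2.3}$$

Order notation has a uniform meaning throughout. We write $a=O(b)$ if $\|a\|\le\delta^{-c}b$ for an *absolute* constant $c$. The phrase "for small $e$" means "for $e\le\delta^c$," again with $c$ absolute. Powers of $\kappa$ and numerical factors can be absorbed in this notation. Factors depending on $n$ or $m$ cannot.

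## 3. Distance-to-solution estimates.

Given $y\in\mathbb R^n$, let $\mu(y)$ be any solution of the concave maximization problem

$$\max_{\nu\in\Lambda}\ \ell(y,\nu)-\frac{\delta^2}2\|\nabla\ell(y,\nu)\|^2, \tag{3.1}$$

and set $T(y)=y-\delta^2\nabla\ell(y,\mu(y))$. This uses only data evaluated at $x$.

LEMMA 3.1. *Suppose that Assumption* 1 *holds, $e\le\delta^2$, and $\|y-z^*\|\le\delta^2$. With $\alpha=\delta^2/\kappa$, we have*

$$(1+\alpha)\|T(y)-z^*\|^2+2\delta^2|\mu(y)^Tg(z^*)|\le\|y-z^*\|^2+2\delta^2e^3. \tag{3.2}$$

*Proof.* Write $\mu=\mu(y)$, $w=y-z^*$, $u=T(y)-z^*$, and $d=u-w$. By (2.2) and (2.3),

$$\|\nabla\ell(y,\mu)\|\le2\kappa\delta+\kappa^2e^2+2\kappa^2\|w\|\le1,$$

so $\|u\|\le2\delta^2$.

We first find $\nu\in\Lambda$, supported in $\mathcal A^*$, such that

$$\nabla_z\mathcal L(z^*,\nu)^Tu+u^TH^*u\ge\|u\|^2/\kappa. \tag{3.3}$$

If $\gamma(u)\le\|u\|/\kappa$, take $\nu=\lambda^*$. Otherwise define $p$ as follows. If $\gamma(u)=\nabla\phi(z^*)^Tu$, let $p=-\lambda^*/\kappa$. If not, let $p$ be the unit vector along $(\nabla g_{\mathcal A^*}(z^*)^Tu)_+$, extended by zeros. In both cases $\|p\|\le1$ and

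$$p^T\nabla g(z^*)^Tu\ge\gamma(u)/\kappa\ge\|u\|/\kappa^2.$$

Since $3\kappa^4\|u\|\le\delta/2$, the vector $\nu=\lambda^*+3\kappa^4\|u\|p$ lies in $\Lambda$. It satisfies $\nabla_z\mathcal L(z^*,\nu)^Tu\ge3\kappa^2\|u\|^2$, and (3.3) follows from (2.2).

Now let $\bar\ell(\cdot,\nu)$ be the linearization of $\ell(\cdot,\nu)$ at $y$, so that

$$\bar\ell(y',\nu)=\ell(y',\nu)-\tfrac12(y'-y)^TH(\nu)(y'-y).$$

The gradient at $\mu$ of the objective in (3.1) is $q(y)+\nabla q(y)^Td$. Optimality of $\mu$ therefore gives $\bar\ell(y+d,\mu)\ge\bar\ell(y+d,\nu)$. Since $\nabla\ell(y,\mu)=-d/\delta^2$, we get

$$\bar\ell(z^*,\mu)=\bar\ell(y+d,\mu)+d^Tu/\delta^2\ge\bar\ell(y+d,\nu)+d^Tu/\delta^2.$$

Expanding $\ell(y+d,\nu)$ about $z^*$ turns this into

$$(\mu-\nu)^Tq(z^*)\ge\nabla\ell(z^*,\nu)^Tu+\tfrac12u^TH(\nu)u+\tfrac12w^TH(\mu)w-\tfrac12d^TH(\nu)d+d^Tu/\delta^2. \tag{3.4}$$

By (2.3), the left side is at most $-|\mu^Tg(z^*)|+\kappa\delta e^3/3$. By (2.2), (2.3), (3.3), and $w=u-d$, the right side is at least

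$$\frac{7\|u\|^2}{8\kappa}-\kappa^2e^2\|u\|-2\kappa^2\|d\|\|u\|-2\kappa^2\|d\|^2+\frac{\|u\|^2-\|w\|^2+\|d\|^2}{2\delta^2}.$$

We have

$$\kappa^2e^2\|u\|\le\frac{\|u\|^2}{4\kappa}+\kappa^5e^4,\qquad2\kappa^2\|d\|\|u\|\le\frac{\|u\|^2}{8\kappa}+8\kappa^5\|d\|^2,$$

and $8\kappa^5+2\kappa^2\le1/(2\delta^2)$. Hence

$$|\mu^Tg(z^*)|+\frac{\|u\|^2}{2\kappa}+\frac{\|u\|^2-\|w\|^2}{2\delta^2}\le\frac{\kappa\delta}3e^3+\kappa^5e^4\le e^3.$$

Multiplication by $2\delta^2$ gives (3.2). ∎

Define

$$s=\|T(x)-x\|,\qquad\bar y=T^j(x), \tag{3.5}$$

where $j$ is the least nonnegative integer with $(1+\delta^3)^{-j}\le s$. If $s=0$, put $\bar y=x$.

THEOREM 3.2. *Suppose that Assumption* 1 *holds and $e\le\delta^2$.*

(i) *Let $\|y-z^*\|\le\delta^2$. If $\|y-z^*\|^2\ge8\kappa e^3$, then*

$$\delta^3\|y-z^*\|\le\|T(y)-y\|\le2\|y-z^*\|.$$

*Otherwise $\|T(y)-y\|\le2(8\kappa e^3)^{1/2}$.*

(ii) *We have $\delta^3e\le s\le2e$ and $\eta(x,\mu(x))=O(e)$.*

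(iii) *We have $\|\bar y-z^*\|^2\le3\kappa e^3$.*

(iv) *If $(x,\mu)$ is a KKT pair with $\mu\in\Lambda$, then $x=z^*$.*

*Proof.* In the notation of the preceding proof, (3.2) gives

$$\|u\|^2\le\frac{\|w\|^2+\alpha\,(2\kappa e^3)}{1+\alpha}. \tag{3.6}$$

If $\|w\|^2\ge8\kappa e^3$, then $\|u\|^2\le(1-\alpha/2)\|w\|^2$, so $\|u\|\le(1-\alpha/4)\|w\|\le(1-\delta^3)\|w\|$. Otherwise $\|u\|^2\le8\kappa e^3$. This proves (i).

Since $8\kappa e\le1$, the bounds on $s$ follow by taking $y=x$. Moreover, $\|\nabla_z\mathcal L(x,\mu(x))\|=s/\delta^2$ and $\|g(x)_+\|\le\kappa e$. By (3.2),

$$|\mu(x)^Tg(x)|\le|\mu(x)^Tg(z^*)|+2\kappa^2e=O(e).$$

This proves (ii).

If $s=0$, then (iii) follows from (ii). Otherwise, (3.6) shows by induction that the points $T^i(x)$ remain within distance $e$ of $z^*$, and that

$$\|\bar y-z^*\|^2\le(1+\alpha)^{-j}e^2+2\kappa e^3\le se^2+2\kappa e^3\le3\kappa e^3.$$

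In (iv), the objective of (3.1) with $y=x$ has gradient $g(x)$ at $\mu$, and $(\nu-\mu)^Tg(x)\le0$ for all $\nu\in\Lambda$. We may therefore take $\mu(x)=\mu$. Then $s=0$, and (ii) gives $e=0$. ∎

## 4. An equality constrained step.

### 4.1. Procedure EQ and its convergence properties.

The following procedure enforces those combinations of constraints that appear active and independent at the current accuracy. It does not have to find $\mathcal A^*$ or the rank of the active Jacobian.

> PROCEDURE EQ (given $x$ and $s>0$).
>
> Set $\mathcal I=\{i\mid g_i(x)\ge-s^{1/2}\}$.
>
> Obtain $J$ from $\nabla g(x)$, and $\hat\lambda$ from $\lambda^0$, by setting to zero the columns and entries outside $\mathcal I$.
>
> Let the columns of $V$ be orthonormal right singular vectors of $J$ for its singular values exceeding $s^{1/2}$.
>
> Starting from $(y,\xi)=(x,0)$, take three Newton steps on
> $$\nabla\ell(y,\hat\lambda+V\xi)=0,\qquad V^Tq(y)=0. \tag{4.1}$$
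>
> Return the final $y$ as $\hat y$, or report failure if a Newton matrix is singular.

If $V$ has no columns, then $\xi$ and the second equation are absent.

For $0<e<1$, put

$$W(e)=(e^4,e^{1/3}),\qquad\mathcal I(e)=\{i\mid-g_i(z^*)\le e^4\}.$$

We call $e$ *clear* if $e\le1/m$ and the interval $W(e)$ contains no slack $-g_i(z^*)$ and no singular value of $\nabla g_{\mathcal I(e)}(z^*)$.

THEOREM 4.1. *Suppose that Assumption* 1 *holds. If $e$ is small and clear, then Procedure EQ succeeds and $\hat y-z^*=O(e^2)$.*

*Proof.* By Theorem 3.2(ii), the threshold $s^{1/2}$ lies between $\delta^{3/2}e^{1/2}$ and $(2e)^{1/2}$. For small $e$ it separates quantities of size $O(e)$ from quantities of size at least $e^{1/3}-O(e)$. Since $g(x)-g(z^*)=O(e)$, it follows that $\mathcal I=\mathcal I(e)\supset\mathcal A^*$.

Form $J^*$ from $\nabla g(z^*)$ as $J$ was formed from $\nabla g(x)$. Obtain $\tilde J$ from $J^*$ by setting to zero the singular values that are at most $e^4$, and let $r$ be its rank. Then $J-\tilde J=O(e)$. By Weyl's inequality, $J$ has $r$ singular values of size at least $e^{1/3}-O(e)$, and the others are $O(e)$. Thus $V$ has $r$ columns, and

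$$J(I-VV^T)=O(e). \tag{4.2}$$

Each matrix of the form $B=JV+O(e)$ used below has full column rank, and its pseudoinverse satisfies $\|B^\dagger\|\le2e^{-1/3}$. In particular, $\tilde JV$ has the same range as $\tilde J$.

We next construct an approximate root of (4.1). The vector $p=\hat\lambda-\lambda^*$ is supported in $\mathcal I$, and $\|p\|\le\delta/2$. Put

$$\zeta=-(\tilde JV)^\dagger\tilde J(I-VV^T)p,\qquad\xi^*=\zeta-V^Tp,\qquad\nu^*=\hat\lambda+V\xi^*.$$

By (4.2), $\zeta=O(e^{2/3})$. Since $\nu^*-\lambda^*=(I-VV^T)p+V\zeta$, we have

$$\tilde J(\nu^*-\lambda^*)=0,\qquad\|\nu^*-\lambda^*\|\le\delta,\qquad\|\xi^*\|\le\delta.$$

Consequently $\nabla_z\mathcal L(z^*,\nu^*)=(J^*-\tilde J)(\nu^*-\lambda^*)$ has norm at most $e^4$. Also $\|V^Tg(z^*)\|\le m^{1/2}e^4\le e^3$. By (2.3), the two left sides in (4.1), evaluated at $(z^*,\xi^*)$, are $O(e^2)$ and $O(e^3)$, respectively.

Consider a Newton step from $(z^*+w,\xi^*+\omega)$, where $w=O(e)$ and $\|\omega\|\le\delta$. Its matrix is

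$$\begin{bmatrix}H&B\\B^T&0\end{bmatrix},\qquad H=H(\nu^*+V\omega),\qquad B=\nabla q(z^*+w)V=JV+O(e).$$

If $B^Tv=0$, then (4.2) gives $(J^*)^Tv=O(e\|v\|)$. As $\nabla\phi(z^*)=-J^*\lambda^*$, it follows that $\gamma(v)\le\|v\|/\kappa$ for small $e$. Definition 2.1(c) and (2.2) now give

$$v^THv\ge\|v\|^2/(2\kappa)\qquad\text{whenever }B^Tv=0. \tag{4.3}$$

The Newton matrix is therefore nonsingular.

Let $(z^*+u,\xi^*+\omega^+)$ be the new point. The second-order terms of (4.1) are bilinear in $(y,\xi)$ in the first equation and quadratic in $y$ in the second. Hence

$$Hu+B\omega^+=\rho_1=O(\|w\|\|\omega\|+e^2),\qquad B^Tu=\rho_2=O(\|w\|^2+e^3).$$

Write $u=u_0+u_1$ with $u_1=(B^\dagger)^T\rho_2$, so that $B^Tu_0=0$. By (4.3), $\|u_0\|\le2\kappa\|\rho_1-Hu_1\|$. Also $\omega^+=B^\dagger(\rho_1-Hu)$. We conclude that

$$\|u\|+e^{1/3}\|\omega^+\|=O\big(\|w\|\|\omega\|+e^{-1/3}\|w\|^2+e^2\big). \tag{4.4}$$

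Initially $\|w\|=e$ and $\|\omega\|\le\delta$. After one step the two errors are $O(e)$ and $O(e^{2/3})$. After two steps they are $O(e^{5/3})$ and $O(e^{4/3})$. The conditions needed for (4.4) thus persist, and the third step gives a primal error $O(e^2)$. ∎

### 4.2. The number of scales that are not clear.

LEMMA 4.2. *Let $\{e_k\}$ be a finite or infinite sequence of positive numbers with $e_0\le1/4$ and $e_{k+1}\le e_k^{5/4}$. Each real number lies in at most $12$ of the intervals $W(e_k)$, and at most $25m$ of the numbers $e_k$ are not clear.*

*Proof.* Since $(5/4)^{12}>12$, we have $e_{k+12}^{1/3}\le e_k^4$. Within a residue class of indices modulo $12$, the intervals $W(e_k)$ are therefore disjoint. This proves the first claim, and shows that at most $12m$ of the intervals contain a slack.

Let $\Phi_k\in[0,m]$ count the eigenvalues below $e_k^{2/3}$ of the Gram matrix

$$\nabla g_{\mathcal I(e_k)}(z^*)^T\nabla g_{\mathcal I(e_k)}(z^*).$$

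The matrix for $k+12$ is a principal submatrix of the matrix for $k$. By Cauchy's interlacing theorem, passing to a principal submatrix cannot increase the number of eigenvalues below a given threshold. Hence $\Phi_{k+12}\le\Phi_k$. If $W(e_k)$ contains a singular value of $\nabla g_{\mathcal I(e_k)}(z^*)$, then its square lies strictly between the two thresholds, so $\Phi_k\ge1$ and $\Phi_{k+12}\le\Phi_k-1$. This occurs at most $m$ times in each residue class, and so at most $12m$ times in all.

Finally, $e_k\le4^{-1-k/4}\le1/m$ for $k\ge m$. The three counts sum to $25m$. ∎

## 5. The inequality constrained problem.

### 5.1. Algorithm UQ and its local convergence.

The set $\Lambda$ remains fixed throughout the algorithm, while $\ell$, $q$, and $T$ are rebuilt at each iterate.

> ALGORITHM UQ (given $z^0$, $\lambda^0\ge0$, and $\delta\in(0,1)$). For $k=0,1,2,\dots$:
>
> **1:** Evaluate $F,F',F''$ at $x=z^k$. Compute $\mu^k=\mu(x)$ and $s$. If $s=0$, set $z^{k+1}=x$ and begin the next iteration.
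>
> **2:** Run Procedure EQ. If it succeeds and
> $$\|\hat y-x\|\le\delta^2/2,\qquad\|T(\hat y)-\hat y\|\le\delta^{-5}s^{3/2}, \tag{5.1}$$
> set $z^{k+1}=\hat y$ and begin the next iteration.
>
> **3:** Set $z^{k+1}=\bar y$, as defined in (3.5).

Let

$$p_k(K)=2^k(3/4)^{\min(k,K)}.$$

This is the product of $k$ exponents, the first $K$ of which equal $3/2$ and the rest of which equal $2$.

THEOREM 5.1. *There is an absolute constant $c\ge2$ with the following property. Suppose that Assumption* 1 *holds, put $C=\delta^{-c}$, and let $\|z^0-z^*\|\le C^{-4}$. Then the errors $e_k=\|z^k-z^*\|$ of Algorithm UQ satisfy the following.*

(i) *For all $k$, $e_{k+1}\le Ce_k^{3/2}$ and $\eta(z^k,\mu^k)\le Ce_k$.*

(ii) *For all but at most $25m$ indices $k$, step* 3 *is not executed and $e_{k+1}\le Ce_k^2$.*

(iii) *For all $k$, $C^2e_k\le(C^2e_0)^{p_k(25m)}$.*

*Proof.* Consider an iteration with $e=e_k$ small. If $e=0$, then $s=0$ and the sequence remains at $z^*$, with zero residual by Theorem 3.2(ii). Suppose that $e>0$.

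If $\hat y$ is accepted, then $\|\hat y-z^*\|\le\delta^2$. Theorem 3.2(i), (ii) and (5.1) give

$$e_{k+1}\le\max\big\{(8\kappa e^3)^{1/2},\ \delta^{-8}(2e)^{3/2}\big\}.$$

If step 3 is executed, Theorem 3.2(iii) applies. In both cases $e_{k+1}=O(e^{3/2})$. The residual is $O(e)$ by Theorem 3.2(ii).

If $e$ is also clear, then $\hat y-z^*=O(e^2)$ by Theorem 4.1. The first test in (5.1) is passed. So is the second, because

$$\|T(\hat y)-\hat y\|\le2(8\kappa e^3)^{1/2}\le\delta^{-1/2}e^{3/2}\le\delta^{-5}s^{3/2}.$$

Choose $c$ so that $C$ dominates the constants in these estimates and $e\le C^{-4}$ implies all the smallness conditions. By induction, $e_{k+1}\le Ce_k^{3/2}\le e_k^{5/4}$ for all $k$. This gives (i), and Lemma 4.2 gives (ii). Finally, $C^2e_{k+1}\le(C^2e_k)^{3/2}$ always, and $C^2e_{k+1}\le(C^2e_k)^2$ at the indices in (ii). Since $C^2e_0<1$, (iii) follows. ∎

By Lemma 2.2, Theorem 5.1 applies to every problem covered by [20, Theorem 5.5]. With $\delta=1/(16\kappa^4)$, the constant $C$ and the reciprocal of the radius are polynomial in $\kappa$ and depend on nothing else.

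For a fixed problem, Hoffman's bound [11] for the linear system (1.2) in $\lambda^*$ shows that the distance from $\mu^k$ to the multiplier set is at most a multiple of $e_k$. The distance from $(z^k,\mu^k)$ to the primal-dual solution set therefore also converges Q-quadratically, although with a problem-dependent constant.

### 5.2. Use with an outer strategy.

The next framework needs no knowledge of $\kappa$. The outer strategy is any method that generates pairs $(z^k,\lambda^k)$ with $\lambda^k\ge0$. Abandoned runs do not affect it. Write $p_j=p_j(25m)$.

> FRAMEWORK UQ. For $k=0,1,2,\dots$:
>
> **1:** Set $\eta_k=\eta(z^k,\lambda^k)$, and stop if $\eta_k=0$.
>
> **2:** For $i=k+\lceil\log_2(1+1/\eta_k)\rceil$ down to $1$, run Algorithm UQ from $(z^k,\lambda^k)$ with $\delta=2^{-i}$. Denote its iterates by $(x^j,\mu^j)$. Abandon the run at the first $j$ that violates
> $$\|x^{j+1}-x^j\|\le\delta^32^{-p_j},\qquad\eta(x^j,\mu^j)\le2^{-p_j}. \tag{5.2}$$
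>
> **3:** If every run was abandoned, obtain $(z^{k+1},\lambda^{k+1})$ from the outer strategy.

THEOREM 5.2. (i) *A run that is never abandoned converges R-quadratically to a KKT point $\hat x$, with $\|x^j-\hat x\|\le4\delta^32^{-p_j}$.*

(ii) *Let $(z^*,\lambda^*)$ have modulus $\kappa$, and let $\delta_*$ be the largest power of $1/2$ not exceeding $1/(16\kappa^4)$. With $c$ as in Theorem* 5.1, *suppose that the framework reaches an outer iterate with*

$$\|z^k-z^*\|\le\delta_*^{4c},\qquad\|\lambda^k-\lambda^*\|\le\delta_*/2,\qquad\min(2^{-k},\eta_k)\le\delta_*.$$

*Then it either stops at $z^k=z^*$, or one of the runs started there is never abandoned and converges to $z^*$.*

(iii) *Suppose that the sequence defined by the outer strategy accumulates at a KKT pair satisfying* (2.1), *near which $F''$ is Lipschitz. Then the framework stops at a KKT point or converges R-quadratically to one.*

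*Proof.* Since $p_{j+1}-p_j\ge1/2$, we have $\sum_{i\ge j}2^{-p_i}\le4\cdot2^{-p_j}$. This gives convergence and the estimate in (i). The rate is R-quadratic because $p_j$ is a fixed multiple of $2^j$ for $j\ge25m$. The multipliers $\mu^j$ lie in the compact set $\Lambda$ of the run, and by (5.2) any accumulation point $\hat\mu$ satisfies $\eta(\hat x,\hat\mu)=0$.

In (ii), if $\eta_k=0$, then Theorem 3.2(iv) gives $z^k=z^*$. Otherwise $\delta_*$ is on the list in step 2. By Theorem 5.1, the run with this parameter has errors at most $C^{-2}2^{-p_j}$, so it satisfies (5.2) for all $j$. The first run that is not abandoned therefore has $\delta\le\delta_*$. Its limit satisfies

$$\|\hat x-z^*\|\le2\delta_*^3+\delta_*^{4c}\le\delta_*^2,\qquad\|\hat\mu-\lambda^k\|\le\delta_*.$$

Theorem 3.2(iv), applied with $\delta_*$, gives $\hat x=z^*$.

In (iii), Lemma 2.2 shows that some outer iterate meets the conditions of (ii). The framework cannot proceed beyond that iterate, so it stops or (i) applies. ∎

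As in [20, Theorem 5.4], the limit in (iii) may differ from the accumulation point. Compared with that theorem, the order is $2$ instead of $1+\sigma$. The second-order condition is needed at only one accumulation point, and the outer multipliers need not be bounded.

## 6. The optimal number of exceptional steps.

A *deterministic method* is any rule that produces $z^{k+1}$ from $z^0$, $\lambda^0$, fixed parameters, and the values of $F,F',F''$ at $z^0,\dots,z^k$. Its arithmetic work is unrestricted. Put

$$N=n\log_2(1+m/n).$$

For $m\le n$ we have $m\le N$, so Algorithm UQ already has at most $25N$ exceptional steps.

### 6.1. An upper bound for many constraints.

THEOREM 6.1. *There is an absolute constant $c$ with the following property. For $m\ge n$ and each $\delta$, there is a deterministic method such that, if Assumption* 1 *holds and $e_0\le\delta^{4c}$, then*

(i) *$e_{k+1}\le\delta^{-c}e_k^{3/2}$ for all $k$;*

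(ii) *$e_{k+1}\le(m/\delta)^{cn}e_k^2$ for all but at most $cN$ indices $k$;*

(iii) *$e_k\le e_0^{p_k(K)/4}$ for all $k$, where $K=\lceil cN\rceil$.*

The method lets small sets of constraints vote on the location of $z^*$. An *expert* is a pair $(\mathcal B,\mathcal C)$ of subsets of $\{1,\dots,m\}$, each with at most $n$ elements. There are at most $(3m/n)^{2n}$ experts.

At an iterate $x$ with $s>0$, put $t=\delta^{-3}s$, so that $e\le t\le2\delta^{-3}e$. An expert computes the number $r$ of singular values of $\nabla g_{\mathcal B}(x)$ that exceed $s^{1/2}$. It then *proposes* a point $y$, selected by any fixed rule, that satisfies

$$\|y-x\|\le t,\qquad\|q_{\mathcal B}(y)\|\le t^3/\delta,\qquad\sigma_{r+1}(G(y))\le t^2/\delta, \tag{6.1}$$

if such a point exists. Here $G(y)=[\nabla\ell(y,0),\ \nabla q_{\mathcal B\cup\mathcal C}(y)]$. Singular values are listed in decreasing order and extended by zeros.

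LEMMA 6.2. *There is an absolute constant $c_1$ with the following property. Suppose that Assumption* 1 *holds and $m\ge n$, and put $M=(m/\delta)^{c_1n}$. Then some expert $(\mathcal B,\mathcal C)$, independent of $x$, proposes a point within distance $Mt^2$ of $z^*$ whenever $0<e\le M^{-2}$ and $W(e)$ contains no singular value of $\nabla g_{\mathcal B}(z^*)$.*

*Proof.* In this proof, $O^*(\cdot)$ allows a factor $(m/\delta)^c$ with $c$ absolute.

Choose $\mathcal B\subset\mathcal A^*$ so that the columns of $J=\nabla g_{\mathcal B}(z^*)$ form a basis of maximal volume for the span of the active gradients. By Cramer's rule,

$$\nabla g_i(z^*)=\sum_{j\in\mathcal B}a_{ij}\nabla g_j(z^*),\qquad|a_{ij}|\le1,\qquad i\in\mathcal A^*.$$

Define

$$\psi_i=g_i-\sum_{j\in\mathcal B}a_{ij}g_j\quad(i\in\mathcal A^*),\qquad\psi_0=\mathcal L(\cdot,\lambda^*)-\sum_{i\in\mathcal A^*}\lambda_i^*\psi_i.$$

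All these functions have zero gradient at $z^*$. The function $\psi_0$ is a combination of $\phi$ and $g_{\mathcal B}$ with coefficients $O^*(1)$. The Hessians $Q_i=\nabla^2\psi_i(z^*)$ satisfy $H^*=Q_0+\sum_i\lambda_i^*Q_i$. By Definition 2.1, there is therefore $L=O^*(1)$, with $L\ge1$, such that $\|Q_i\|\le L$ for all $i$ and

$$\max_i|v^TQ_iv|\ge1/L\qquad\text{if }\|v\|=1\text{ and }\gamma(v)\le1/\kappa. \tag{6.2}$$

Let $\mathcal N_r$ be the span of the last $n-r$ vectors in an ordered orthonormal basis of left singular vectors of $J$, and let $\Pi_r$ be the orthogonal projector onto $\mathcal N_r$. Let $r_0$ be the least $r$ such that $\gamma(v)\le\|v\|/\kappa$ throughout $\mathcal N_r$. We construct sets $\emptyset=\mathcal C_n\subset\dots\subset\mathcal C_{r_0}\subset\mathcal A^*\cup\{0\}$, with $|\mathcal C_r|\le n-r$, such that

$$\sum_{i\in\mathcal C_r}\|\Pi_rQ_iv\|^2\ge\beta_r^2\|v\|^2\quad\text{for }v\in\mathcal N_r,\qquad\beta_r=(4L^2)^{r-n}. \tag{6.3}$$

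The case $r=n$ is vacuous. Given $\mathcal C_{r+1}$, consider the quadratic form $f(v)=\sum_{i\in\mathcal C_{r+1}}\|\Pi_rQ_iv\|^2$ on $\mathcal N_r$. It is at least $\beta_{r+1}^2\|v\|^2$ on the hyperplane $\mathcal N_{r+1}$. Hence all its eigenvalues, except possibly the smallest, are at least $\beta_{r+1}^2$. Let $v_0$ be a unit eigenvector for the smallest. Using (6.2), choose $i$ with $|v_0^TQ_iv_0|\ge1/L$, and put $\mathcal C_r=\mathcal C_{r+1}\cup\{i\}$.

Write a unit vector of $\mathcal N_r$ as $v=av_0+v'$ with $v'\perp v_0$. If $\|v'\|\ge1/(4L^2)$, then $f(v)\ge\beta_r^2$. Otherwise $|a|\ge3/4$, and

$$\|\Pi_rQ_iv\|\ge|v_0^TQ_iv|\ge1/(2L)\ge\beta_r.$$

This proves (6.3). We take $\mathcal C=\mathcal C_{r_0}\setminus\{0\}$.

Now let $e$ be as in the statement, with $c_1$ sufficiently large. By Weyl's inequality, the number $r$ computed by the expert is the number of singular values of $J$ that are at least $e^{1/3}$, and $\|\Pi_rJ\|\le e^4$. At $z^*$, the gradients of $\phi$ and of all active constraints are combinations of the columns of $J$ with coefficients $O^*(1)$. Their projections onto $\mathcal N_r$ are thus $O^*(e^4)$. It follows that $r\ge r_0$ and, by Taylor's theorem, that $\|\Pi_rG(z^*)\|\le\kappa e^2$. Together with (2.3), this shows that $z^*$ satisfies (6.1). The expert therefore makes a proposal $y=z^*+w$, and $w=O(e)$.

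The second condition in (6.1) gives $J^Tw=O(e^3+e\|w\|)$. Hence

$$(I-\Pi_r)w=O(e^2+e^{2/3}\|w\|). \tag{6.4}$$

The third condition gives an orthogonal projector $\Pi'$ of rank $n-r$ with $\Pi'G(y)=O(e^2)$. Then $\Pi'J=O(e)$. Since $\Pi'$ and $\Pi_r$ have equal rank,

$$\|\Pi'-\Pi_r\|=\|\Pi'(I-\Pi_r)\|=O(e^{2/3}).$$

For $i\in\mathcal C\cup\{0\}$, the gradient at $y$ of the Taylor polynomial of $\psi_i$ equals $Q_iw+O^*(e^2)$. It is also a combination of the columns of $G(y)$ with coefficients $O^*(1)$. Therefore

$$\Pi_rQ_iw=O^*(e^2+e^{2/3}\|w\|). \tag{6.5}$$

Apply (6.3) to $v=\Pi_rw$, and use (6.4) and (6.5). We obtain $\|w\|\le M_0(e^2+e^{2/3}\|w\|)$, where $M_0=(m/\delta)^{c_2n}$ and $c_2$ is an absolute constant that does not depend on $c_1$. Take $c_1$ so large that $M\ge2M_0$. Then $M_0e^{2/3}\le1/2$, and $\|w\|\le Me^2\le Mt^2$. ∎

*Proof of Theorem* 6.1. Give each expert the initial weight $1$. At iteration $k$, compute $s_k$, $t_k$, and $\bar y_k$ at $x=z^k$, and put $\rho_k=Mt_k^2$. If $s_k=0$, remain at $z^k$ thereafter. Otherwise proceed as follows.

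1. If $k\ge1$, halve the weight of every expert whose previous proposal is missing or lies farther than $2\rho_{k-1}$ from $\bar y_k$.
2. Collect the new proposals. Among the points within distance $t_k^{3/2}/\delta$ of $\bar y_k$, choose as $z^{k+1}$ one that maximizes the total weight of the proposals within distance $2\rho_k$ of it.

By Theorem 3.2, $e_{k+1}\le Ce_k^{3/2}$ with $C=O(1)$. For $c$ sufficiently large, this gives (i), $e_0\le C^{-4}$, and $e_{k+1}\le e_k^{5/4}$. It also gives $\bar y_{k+1}-z^*=O(e_k^{9/4})$, and hence

$$\|\bar y_{k+1}-z^*\|\le e_k^2\le\rho_k. \tag{6.6}$$

By (6.6) and Theorem 3.2(iii), $\bar y_{k+1}$ was an admissible choice for $z^{k+1}$.

Call $k$ *slow* if $e_{k+1}>5\rho_k$. For such $k$, the balls of radius $2\rho_k$ about $z^{k+1}$ and $\bar y_{k+1}$ are disjoint. The second contains no more weight than the first, and so at most half the total. The next update therefore multiplies the total weight by at most $3/4$. If $k$ is not slow, then $e_{k+1}\le M_1e_k^2$, where $M_1=\max(C^2,20\delta^{-6}M)$.

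Let $k_0$ be the first index with $e_{k_0}\le M_1^{-2}$. We have $e_k\le\delta^{(5/4)^k}$ and $N\ge\max(n,\log_2(1+m))$, so $k_0$ is at most an absolute multiple of $N$. By (6.6) and Lemmas 4.2 and 6.2, the expert of Lemma 6.2 has its weight halved at most $k_0+12n$ times. After $K_1$ slow steps we must therefore have

$$2^{-k_0-12n}\le(3m/n)^{2n}(3/4)^{K_1}.$$

The total number $K_1$ of slow steps is thus at most an absolute multiple of $N$, which proves (ii).

For (iii), the estimate of order $3/2$ gives $e_k\le e_0^{(3/2)^k/2}$ for all $k$. For $k\ge k_0$, the argument used for Theorem 5.1(iii) gives

$$M_1e_k\le(M_1e_{k_0})^{p_{k-k_0}(K_1)},\qquad M_1e_{k_0}\le e_{k_0}^{1/2}.$$

Since $(3/2)^{k_0}p_{k-k_0}(K_1)=p_k(k_0+K_1)$, the claim follows once $cN\ge k_0+K_1$. ∎

### 6.2. A lower bound.

For $n\ge3$ and $m\ge2$, define

$$b=\min\big(\lfloor(n-1)/2\rfloor,\lfloor m/2\rfloor\big),\qquad h=\lfloor\log_2(m/b)\rfloor,\qquad K_*=bh.$$

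We have $b\ge\min(n,m)/4$ and $h\ge\max\big(1,\frac13\log_2(1+m/n)\big)$. Since also $N\le3m/2$, it follows that $K_*\ge N/12$.

THEOREM 6.3. *There is an absolute constant $c_0>0$ with the following property. Let $n\ge3$, $m\ge2$, $0<\theta\le1/2$, and $0<R\le c_0(\theta/m)^2$. There is a point $z^0$ such that, for every deterministic method started from $z^0$ and $\lambda^0=0$, some problem* (1.1) *with $C^3$ data has the following properties. Its unique global minimizer $z^*$ belongs to a KKT pair of modulus $2$, with $\|\lambda^*\|\le\theta$ and $\|z^0-z^*\|\le2R$, and*

$$\|z^k-z^*\|\ge\big(c_0\theta^2R/m^2\big)^{p_k(K_*)}\ge R^{2p_k(K_*)}\qquad\text{for all }k\ge0. \tag{6.7}$$

*Proof.* Fix a smooth radial function $\chi$ that equals $1$ for $\|u\|\le1/2$ and $0$ for $\|u\|\ge3/4$. It can be chosen so that an absolute constant $D\ge1$ bounds $\chi(u)$, $u_n\chi(u)$, and their first three derivatives. Put $\vartheta=\theta/m$, $\tau_k=\vartheta2^{-k}/(16D)$, $R_0=R$, and

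$$R_k=\tau_kR_{k-1}^{3/2}\quad(1\le k\le K_*),\qquad R_k=\tau_kR_{k-1}^2\quad(k>K_*).$$

Note that $R_k\le R_{k-1}/128$ and $R_k\le\vartheta/32$ for $k\ge1$.

*A family of problems.* Split the first $2b$ coordinates into pairs $z_{[1]},\dots,z_{[b]}$. Split the indices $1,\dots,K_*$ into $b$ consecutive blocks of length $h$. For a binary word $\omega$ indexed by block $j$, let $u_{j,\omega}\in\mathbb R^2$ be the unit vector with angle $(4/\vartheta)\sum_k\omega_kR_k$.

For a binary sequence $\beta=(\beta_1,\beta_2,\dots)$, let $\beta[j]$ be its restriction to block $j$. Define the point $z(\beta)$ by

$$z_{[j]}(\beta)=\vartheta u_{j,\beta[j]},\qquad z_n(\beta)=4\sum_{k>K_*}\beta_kR_k,$$

with all other coordinates zero. Changing $\beta_k$ moves this point by a distance between $2R_k$ and $4R_k$. Put

$$v^k=z(\beta_1,\dots,\beta_k,0,0,\dots),\qquad\chi_k(z)=\chi\big((z-v^{k-1})/R_{k-1}\big).$$

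The problem associated with $\beta$ has the objective

$$\phi(z)=\tfrac12\|z\|^2-4\sum_{k>K_*}\beta_kR_k\,(z-v^{k-1})_n\,\chi_k(z).$$

For each block $j$ and each word $\omega$ it has the constraint function

$$g_{j,\omega}(z)=m^{-1/2}\Big(\vartheta-u_{j,\omega}^Tz_{[j]}-\frac{13R_k^2}{\vartheta}\chi_k(z)\Big).$$

Here $k$ is the first index at which $\omega$ differs from $\beta[j]$, and the last term is omitted if $\omega=\beta[j]$. The remaining $m-b2^h$ constraint functions are identically $-1$.

Write $F=F_0+\sum_{k\ge1}F_k$, where $F_k$ collects the terms containing $\chi_k$. Then $F_0$ is independent of $\beta$, and $F_k$ depends only on $\beta_1,\dots,\beta_k$. The map $F_k$ and its first three derivatives are bounded by $13D\tau_k^2/\vartheta$ if $k\le K_*$, and by $4D\tau_k$ otherwise. Both bounds are at most $2^{-k}/4$. The series thus converges in $C^3$, and the first three derivatives of $F-F_0$ are bounded by $1/4$.

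*The solution.* Let $z^*=z(\beta)$. For $k\ge i$ we have

$$\|v^k-v^i\|\le R_i/4,\qquad\|z^*-v^i\|\le R_i/4. \tag{6.8}$$

Each $\chi_k$ therefore equals $1$ near $z^*$. Termwise differentiation gives $\nabla\phi(z^*)=(z^*_{[1]},\dots,z^*_{[b]},0,\dots,0)$, $\nabla^2\phi(z^*)=I$, and $g''(z^*)=0$.

The constraints with $\omega=\beta[j]$ are active. If $\omega$ first differs from $\beta[j]$ at $k$, then $\|\vartheta u_{j,\omega}-z^*_{[j]}\|\le5R_k$, and

$$m^{1/2}g_{j,\omega}(z^*)=\frac{\|\vartheta u_{j,\omega}-z^*_{[j]}\|^2}{2\vartheta}-\frac{13R_k^2}{\vartheta}<0.$$

Giving each active constraint the multiplier $m^{1/2}\vartheta$ yields a KKT pair with $\|\lambda^*\|\le\theta$ and $H^*=I$.

On the ball $\|z-z^*\|\le1/2$ we have $\|z\|\le1$, so $\|F_0'\|\le\sqrt2$. Also $F_0''$ is constant, with norm $1$. The pair therefore has modulus $2$. The bound on $(F-F_0)''$ makes $\mathcal L(\cdot,\lambda^*)$ strongly convex on $\mathbb R^n$, so $z^*$ is the unique global minimizer.

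*The choice of $\beta$.* Let $z^0$ be any point at distance $R$ from $v^0$. Given $\beta_1,\dots,\beta_{k-1}$, run the method on $F_0+\dots+F_{k-1}$ to obtain $z^k$. The two possible values of $v^k$ are at least $2R_k$ apart, so we can choose $\beta_k$ with $\|z^k-v^k\|\ge R_k$.

By (6.8), $\|z^i-v^k\|\ge R_k$ for all $k\ge i$. Hence each $F_k$ with $k>i$ vanishes near $z^i$. Later choices thus leave all earlier evaluations unchanged, and the method generates the same sequence when run on $F$. By (6.8) again, $\|z^0-z^*\|\le2R$ and $\|z^k-z^*\|\ge R_k/2$.

Finally, $p_j(K_*)\ge(3/2)^j$, so the recursion for $R_k$ gives

$$\frac{\log(1/R_k)}{p_k(K_*)}\le\log\frac1R+\sum_{j\ge1}\Big(\frac23\Big)^j\log\frac1{\tau_j}=\log\frac{2^{14}D^2}{\vartheta^2R}.$$

This proves (6.7) with $c_0=2^{-15}D^{-2}$. ∎

COROLLARY 6.4. *Fix $n\ge3$ and $m\ge2$. Suppose that a deterministic method, a constant $C\ge1$, and a positive radius have the following property. Whenever the method starts within that radius of a KKT pair of modulus $2$, it satisfies $e_{k+1}\le Ce_k^{3/2}$ for all $k$, and $e_{k+1}\le Ce_k^2$ for all but at most $K$ indices. Then $K\ge K_*\ge N/12$.*

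*Proof.* Apply Theorem 6.3 with a fixed, sufficiently small $\theta$. If $K<K_*$, one of the first $K_*$ steps is quadratic, so for small $R$,

$$e_{K_*}\le(2C^2R)^{(4/3)p_{K_*}(K_*)}.$$

This contradicts the first inequality in (6.7) as $R\to0$. ∎

## 7. Discussion.

The problems in Theorem 6.3 satisfy linear independence of the active gradients and strict complementarity. Their difficulty comes from constraints that are almost active and almost parallel, which a theory for one problem at a time does not register. Taking $k=1$ in (6.7) also shows that the exponent $3/2$ in Theorem 5.1(i) cannot be raised.

The results concern evaluations in exact arithmetic. We have not optimized the absolute exponents, and the guaranteed radius is far too small to guide an implementation. Procedure EQ uses a singular value decomposition and the individual constraint Hessians, so it lacks the sparsity advantages of the linear system in [20]. An exceptional iteration of Algorithm UQ may solve on the order of $\delta^{-3}\log(1/e_k)$ instances of (3.1).

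When $m$ is at most a fixed multiple of $n$, the bound $25m$ for Algorithm UQ is optimal up to a constant factor. For larger $m$, the method of Theorem 6.1 enumerates subsets of constraints and solves the nonconvex systems (6.1). We do not know whether the optimal count can be attained with convex subproblems alone, or with a quadratic rate constant independent of $n$ and $m$.
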